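# Graph cuts have no spurious local minima for most class priors (when boundaries are short)

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Sontag and Vijayaraghavan showed that every local minimum of α-expansion for a Potts model is a MAP solution of a perturbed instance. To explain why the algorithm works so well, they added a hypothesis, tested on six instances: the solutions of all these perturbations are close to one another. We prove a generic form of this hypothesis. Take any Potts instance and shift the cost of each label by one random number of size σ, shared by all nodes. If the MAP solution pays edge cost β per node on average, then the solutions of *all* the perturbations form a set of expected Hamming diameter at most $\sqrt{32\beta/\sigma}$. The bound does not depend on the graph or the number of labels, and it assumes neither stability nor a planted solution. The rate is tight for α-expansion, and no polynomial-time algorithm recovers the MAP solution at a better rate unless NP ⊆ BPP. For a fixed number of labels, a single sweep of graph cuts attains it. We also confine the disagreements to the vicinity of segment boundaries, and we give a certificate that needs neither an LP solver nor the MAP solution.

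## 1 Introduction

MAP inference in Potts models is a standard formulation of segmentation and stereo matching, and it is NP-hard with three or more labels. The α-expansion algorithm of Boykov et al. (2001) attacks it by local search, with one minimum cut per step. Its output often matches the MAP solution on nearly every pixel, whatever the starting point.

Lang et al. (2021a) proposed an explanation in two parts. The first is a theorem: every expansion minimum belongs to the set $\mathcal S(\theta)$ of labelings that become optimal when each edge weight is multiplied by a suitable factor in $[1,2]$. The second is the hypothesis that $\mathcal S(\theta)$ has small Hamming diameter on real instances. They support it by computation, one instance at a time.

The hypothesis is far from obvious. An adversary chooses a separate factor for every edge, and changing a single weight can relabel a whole region. *Is there a mathematical reason for $\mathcal S(\theta)$ to be small?*

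In this work, we show that two things suffice. One is that the MAP solution has a short boundary, meaning that its edge cost per node is small. This is the regime for which the Potts prior was designed. The other is that the class priors are not tuned adversarially. We model this by drawing one random cost offset for each label and leaving everything else worst-case. Informally, for *every* instance, few class priors produce both a short boundary and a large set $\mathcal S(\theta)$. Neither condition can be dropped, and independent noise at each pixel cannot replace the class offsets.

With two labels, a class can only grow as its cost decreases. This monotonicity fails with three labels, and it fails across different edge weights. Our proof restores it up to an error proportional to boundary length. A region that keeps the label α when α is slightly penalized must be almost entirely labeled α by every member of $\mathcal S(\theta)$. For most offsets, such regions cover most of the graph.

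## 2 Preliminaries

Let $G=(V,E)$ have $n$ nodes. An instance θ consists of finite node costs $\theta_u(i)$ for $i\in[k]$ and weights $w_{uv}\ge0$. The energy of a labeling $x:V\to[k]$ is
$$\langle\theta,x\rangle=\sum_u\theta_u(x(u))+\operatorname{cut}(x),\qquad \operatorname{cut}(x)=\sum_{uv\in E}w_{uv}\,\mathbb I[x(u)\ne x(v)].$$
A MAP solution minimizes the energy. The distance $d(x,y)$ is the fraction of nodes on which $x$ and $y$ differ, and diameters refer to $d$.

We write $w(A,B)$ for the weight between disjoint sets and $w(\partial Z)=w(Z,V\setminus Z)$. The largest weighted degree is $W$, which we assume is positive. The ball $B_R(u)$ contains the nodes within $R$ hops of $u$. The instance $\theta_\lambda$ has the node costs of θ and the weights $\lambda w$.

The *local polytope* $L(G)$ consists of distributions $y_u$ on $[k]$ and $y_{uv}$ on $[k]^2$ such that $y_{uv}$ has marginals $y_u$ and $y_v$. The energy extends linearly to $L(G)$, and the *local LP* minimizes it there.

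### 2.1 Expansion

An α-expansion of $x$ gives the label α to some set of nodes and leaves the rest unchanged. We study three sets of labelings, each of which contains every MAP solution.

- $\mathcal X(\theta)$ is the set of *expansion minima*, the labelings that no expansion strictly improves.
- $\mathcal S(\theta)$ is the set of MAP solutions of instances in $\mathcal I(\theta)$. These are the instances with the same node costs and with weights $w'_{uv}\in[w_{uv},2w_{uv}]$.
- $\mathcal X_1(\theta)$ is the set of possible results of *one sweep*: start from any labeling and make one optimal expansion for each label, in any order.

**Theorem 1** (Lang et al., 2021a, Theorem 3). *Let $x\in\mathcal X(\theta)$, and let $\theta^x$ be obtained by doubling the weight of every edge that $x$ does not cut. Then $x$ is an optimal solution of the local LP for $\theta^x$. In particular, $\mathcal X(\theta)\subseteq\mathcal S(\theta)$.*

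### 2.2 Class offsets

For $b\in\mathbb R^k$, the instance $\theta[b]$ has node costs $\theta_u(i)-b_i$ and the same weights as θ. When node costs are negative log-probabilities, $b$ changes the class priors.

Throughout, $b_1,\dots,b_k$ are independent exponential variables with mean σ. Let $x^*_b$ be a MAP solution of $\theta[b]$, with ties broken by a fixed order, and put
$$\beta(b)=\operatorname{cut}(x_b^*)/n,\qquad \bar\beta=\mathbb E\,\beta(b).$$

## 3 Related work

### 3.1 Perturbation stability

Lang et al. (2018) proved that α-expansion recovers the MAP solution on stable instances, and on the stable part of weakly stable instances. Lang et al. (2019) and Lang et al. (2021b) obtained LP recovery guarantees for instances with stable blocks and for noisy copies of stable instances. These works assume some form of stability, whereas we derive approximate stability for an arbitrary base instance. The margin condition in our proofs is related to the additive stability used in the latter two papers.

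### 3.2 Certified algorithms and instance-wise bounds

Theorem 1 says that α-expansion is certified in the sense of Makarychev and Makarychev (2020). That property alone does not bound Hamming error. The primal-dual bounds of Komodakis et al. (2007) concern the objective. Given a MAP solution, the linear program of Lang et al. (2021a) does bound the Hamming error of all expansion minima, but they give no guarantee that the bound is small.

### 3.3 Partial optimality

Partial optimality methods (Kovtun, 2003; Shekhovtsov et al., 2017) determine the MAP label at some nodes. The labels found by Kovtun's method are shared by all expansion minima (Shekhovtsov and Hlavac, 2011). The coverage of these methods is measured empirically. Theorems 3 and 5 below give guarantees in advance.

### 3.4 Random instances and techniques

Fan and Guan (2018) proved statistical risk bounds for expansion minima when a piecewise-constant signal is observed in Gaussian noise. Their bounds also scale with boundary size, but they compare the output with a planted signal under a quadratic data term.

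Our model is a smoothed analysis (Spielman and Teng, 2004) with only $k$ random numbers. We borrow four ideas:

- monotonicity of binary parametric cuts (see Chambolle and Darbon, 2009);
- comparison with an expansion onto a class of another labeling (Boykov et al., 2001);
- shifting exponential variables (Kalai and Vempala, 2005; Miller et al., 2013);
- ball growing (Leighton and Rao, 1999).

To our knowledge, no earlier result bounds the diameter of $\mathcal S(\theta)$ or $\mathcal X(\theta)$ a priori without a stability assumption or a planted signal.

## 4 Solutions to perturbations are close for most priors

This section states the structural results. The proofs are in Appendix A.

**Theorem 2.** *Let θ be any Potts instance and let $\sigma>0$. Let $D(b)$ be the diameter of $\mathcal X(\theta[b])$, $\mathcal S(\theta[b])$ or $\mathcal X_1(\theta[b])$, and let $c=1$, $2$ or $k$, respectively. For every $t>0$,*
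$$\mathbb E\Big(D(b)-\frac{4c\,\beta(b)}t\Big)_+\le\frac t\sigma. \tag{1}$$
*Consequently, for all $\varepsilon,\beta_0>0$,*
$$\mathbb E\,D(b)\le4\sqrt{\frac{c\bar\beta}{\sigma}},\qquad \mathbb P\big[D(b)\ge\varepsilon\text{ and }\beta(b)\le\beta_0\big]\le\frac{16c\,\beta_0}{\sigma\varepsilon^2}. \tag{2}$$

The perturbation, the initialization and the order of moves may all be chosen after seeing $b$. The second bound in (2) involves only the boundary at the offset actually drawn, so it applies even if other offsets give long boundaries.

For example, take an $N\times N$ image with bounded weights whose MAP boundary has expected length $O(N)$. Offsets of size $N^{-1/3}$ then give expected diameter $O(N^{-1/3})$. For a sense of scale, Table 1 of Lang et al. (2021a) implies that edges account for 3–5% of the optimal energy on their segmentation instances.

The statement about expansion minima extends beyond Potts models. It holds with $c=2$ for arbitrary pairwise terms $\theta_{uv}(i,j)\in[0,w_{uv}]$, such as truncated linear ones, with cut and β defined as above (Appendix A.4).

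The next theorem locates the disagreements. Call a node *ambiguous* if two members of $\mathcal S(\theta[b])$ label it differently.

**Theorem 3.** *For every Potts instance, node $u$ and integer $R\ge1$,*
$$\mathbb P\big[u\text{ is ambiguous and }x_b^*\text{ is constant on }B_R(u)\big]\le\frac{3W\ln(2|B_R(u)|)}{\sigma R}.$$

On an image grid, the bound is $O(W\log(R+1)/(\sigma R))$, however complicated the rest of the solution is.

Finally, the boundary term disappears if we average over the regularization strength. Let $M=\frac1n\sum_u(\max_i\theta_u(i)-\min_i\theta_u(i))$.

**Corollary 4.** *For every Potts instance,*
$$\int_0^\infty\big(\mathbb E\operatorname{diam}\mathcal S(\theta_\lambda[b])\big)^2\,\frac{d\lambda}\lambda\le\frac{32M}\sigma.$$

Thus the values of $\ln\lambda$ at which the expected diameter exceeds ε have measure at most $32M/(\sigma\varepsilon^2)$, on any graph.

## 5 Can closeness be certified without the MAP solution?

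Theorem 2 allows exceptional offsets, so one would like to check the instance at hand. The program of Lang et al. (2021a) does this for expansion minima, given a MAP solution. It admits a labeling $x$ only if $x$ is LP-optimal for $\theta^x$, and so it can miss other members of $\mathcal S(\theta)$.

For example, take a unit-weight triangle on nodes $1,2,3$. Let label $i$ cost $100$ at node $i$, let label $4$ cost $7/6$ everywhere, and let all other costs be zero. After all weights are doubled, the constant labeling $4$ is a MAP solution with energy $7/2$. Splitting each node evenly between its two free labels gives LP energy $3$. This does not affect their bounds on expansion minima.

The following procedure covers all of $\mathcal S(\theta)$, as well as the LP solutions. Fix a deterministic implementation $A$ of α-expansion, run to convergence.

> **Algorithm 1.** Input: an instance θ and a penalty $t>0$.
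>
> 1. For each $\alpha\in[k]$, form an instance from θ by halving all weights and adding $t$ to the cost of α at every node. Run $A$ on it, and let $Z_\alpha$ be the set of nodes that receive α.
> 2. Return $H=1-\frac1n\sum_\alpha\big(|Z_\alpha|-4w(\partial Z_\alpha)/t\big)_+$.

Its cost is $k$ runs of α-expansion. Below, cut is always measured with the original weights.

**Theorem 5.** *(i) On every instance, if each of $y,y'$ is a MAP solution or an optimal LP solution of some instance in $\mathcal I(\theta)$, then*
$$1-\frac1n\sum_{u,i}y_u(i)y'_u(i)\le H.$$

*(ii) If $R\ge1$, $B_R(u)\subseteq Z_\alpha$ and $tR\ge3W\ln(2|B_R(u)|)$, then every member of $\mathcal S(\theta)$ gives $u$ the label α.*

*(iii) On the input $\theta[b]$, we have $\mathbb EH\le t/\sigma+8\beta_A/t$, where $\beta_A=\mathbb E\operatorname{cut}(A(\theta_{1/2}[b]))/n$.*

For labelings, the left side in (i) is $d(y,y')$. For $y=y'$, it measures how fractional $y$ is. With the best $t$, the certificate has expectation at most $\sqrt{32\beta_A/\sigma}$. So when $\beta_A\ll\sigma$, the LP solution is also nearly integral and close to the MAP solution for most priors.

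*Proof.* For $Z\subseteq V$ and $y\in L(G)$, define
$$\Phi^\alpha_Z(y)=\sum_{u\in Z}\Big(\sum_i\theta_u(i)y_u(i)-\theta_u(\alpha)\Big)+\sum_{\substack{uv\in E\\u,v\in Z}}w_{uv}\sum_{i\ne j}y_{uv}(i,j). \tag{3}$$
This is the excess energy of $y$ over the constant labeling α inside $Z$. We can *paste* one point of $L(G)$ into another on $Z$, using the product of the node marginals on each crossing edge. The result lies in $L(G)$.

Fix α, write $Z=Z_\alpha$, and let $z$ be the labeling computed in step 1. By Theorem 1, $z$ is LP-optimal for the penalized node costs, with weights $w$ on its uncut edges and $w/2$ on its cut edges. It cuts no edge inside $Z$ and cuts every edge leaving $Z$. Pasting any $y\in L(G)$ into $z$ on $Z$ therefore cannot raise the cost of a crossing edge. Optimality of $z$ gives
$$\Phi_Z^\alpha(y)\ge t\sum_{u\in Z}(1-y_u(\alpha)). \tag{4}$$

Now let $y$ be as in (i), optimal for weights $w'\in[w,2w]$. Pasting the constant α into $y$ on $Z$ saves at least $\Phi_Z^\alpha(y)$ inside $Z$ and costs at most $2w(\partial Z)$ on crossing edges. It also preserves integrality. Hence $\Phi_Z^\alpha(y)\le2w(\partial Z)$, and likewise for $y'$. Since $rr'\ge1-(1-r)-(1-r')$ on $[0,1]^2$, (4) yields
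$$\sum_{u\in V}y_u(\alpha)y'_u(\alpha)\ge\big(|Z|-4w(\partial Z)/t\big)_+.$$
Summing over α proves (i). Part (ii) follows from (4) and Lemma 4 in Appendix A.

For (iii), let $X_\alpha(b)$ be the class of α in $A(\theta_{1/2}[b])$, and put
$$g_\alpha(b)=\tfrac1n\big(|X_\alpha(b)|-4w(\partial X_\alpha(b))/t\big)_+.$$
Then $H=1-\sum_\alpha g_\alpha(b-te_\alpha)$. Each cut edge lies on two class boundaries, so $\sum_\alpha\mathbb Eg_\alpha(b)\ge1-8\beta_A/t$.

A change of variables in the exponential density shows that every measurable $g\ge0$ satisfies
$$\mathbb E\big[g(b-te_\alpha)\,\mathbb I[b_\alpha\ge t]\big]=e^{-t/\sigma}\,\mathbb Eg(b). \tag{5}$$
Therefore $\mathbb EH\le1-e^{-t/\sigma}(1-8\beta_A/t)\le t/\sigma+8\beta_A/t$. ∎

## 6 Lower bounds

The square root in Theorem 2 is necessary, both for α-expansion and for any other efficient algorithm. The proofs are in Appendix B.

**Theorem 6.** *There is an absolute constant $c_0>0$ such that the following hold for every integer $J\ge1$.*

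*(i) For every $\delta\in(0,1]$, there are $\sigma>0$ and a three-label instance on disjoint paths with equal weights such that $\bar\beta\le\beta_0:=\delta\sigma/J^2$. With probability at least $\delta/200$, we have $\beta(b)\le\beta_0$ and some expansion minimum is at distance at least $1/(3J)$ from $x_b^*$.*

*(ii) Unless NP ⊆ BPP, no randomized polynomial-time algorithm, given θ, σ and $b$, returns $y$ with $\mathbb E\,d(y,x_b^*)\le c_0/J$ whenever $k=5$ and $\bar\beta\le\sigma/J^2$.*

In (ii), the algorithm may read polynomially many bits of $b$.

With $\varepsilon=1/(3J)$ and $c=1$, the tail bound in (2) equals $144\delta$, so (i) matches it up to a constant. Taking $\delta=1$ matches the expectation bound. On the instances in (ii), one sweep uses five minimum cuts and has expected error below $9/J$. It is therefore within a constant factor of the best polynomial-time guarantee.

It also matters that the noise is shared across nodes.

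**Proposition 7.** *Suppose that an independent exponential variable of mean σ is instead subtracted from each cost $\theta_u(i)$. There is a sequence of three-label paths and values of σ on which, with probability $1-o(1)$, the MAP solution has edge cost $o(\sigma)$ per node and some expansion minimum is at distance at least $1/2$ from it.*

## 7 Conclusion

For most class priors, a short MAP boundary forces the solutions of all weight perturbations to be close together. Combined with the theorem of Lang et al. (2021a), this rules out spurious expansion minima, at a rate that no efficient algorithm can improve by more than a constant unless NP ⊆ BPP. Those authors suggested a training regularizer to keep $\mathcal S(\theta)$ small. When boundaries are short, adding noise to the $k$ class biases already has this effect.

We have not optimized the constants or run experiments. At the boundary densities of current benchmarks, instance-specific bounds may well be numerically stronger.

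## A Proofs for Section 4

### A.1 Margins

Fix a label α. For a labeling $y$, write $T_y=\{u:y(u)\ne\alpha\}$ and $\Phi_Z=\Phi_Z^\alpha$ as in (3). A set $Z$ has *α-margin $t$* if
$$\Phi_Z(y)\ge t\,|Z\cap T_y|\quad\text{for every labeling }y.$$
The empty set has every margin. Adding $t$ to the cost of α lowers $\Phi_Z(y)$ by $t|Z\cap T_y|$. Hence
$$Z\text{ has α-margin }t\text{ in }\theta[b]\iff Z\text{ has α-margin }0\text{ in }\theta[b-te_\alpha]. \tag{6}$$
In particular, the family of sets with α-margin $0$ grows with $b_\alpha$.

**Lemma 1.** *If $x$ is a MAP solution, then $Z=x^{-1}(\alpha)$ has α-margin $0$.*

*Proof.* Every edge leaving $Z$ is already cut. So pasting $y$ into $x$ on $Z$ changes the energy by at most $\Phi_Z(y)$, and this change is nonnegative. ∎

**Lemma 2.** *Let $Z$ have α-margin $t>0$. If $y$ belongs to $\mathcal X(\theta)$, $\mathcal S(\theta)$ or $\mathcal X_1(\theta)$, then $|Z\cap T_y|\le c\,w(\partial Z)/t$, with $c=1$, $2$ or $k$, respectively.*

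*Proof.* It suffices to show that $\Phi_Z(y)\le c\,w(\partial Z)$.

If no α-expansion improves $y$, expanding α onto $Z$ gives $\Phi_Z(y)\le w(\partial Z)$. This settles the first case.

Next let $y$ be optimal for weights $w'\in[w,2w]$, and let $P$ be any set. Giving all of $P$ the label α saves at least $\Phi_P(y)$ inside $P$. A crossing edge is affected only if its endpoint in $P$ lies in $T_y$. Thus
$$\Phi_P(y)\le2\,w(P\cap T_y,V\setminus P). \tag{7}$$
Taking $P=Z$ settles the second case.

Finally, consider one sweep. Immediately after the move for α, no α-expansion improves the labeling, because two α-expansions compose to one. At that point $\Phi_Z\le w(\partial Z)$. Suppose a later move takes $y$ to $y^+$. The labeling equal to $y$ on $Z$ and to $y^+$ elsewhere was a candidate for that move. Comparing it with $y^+$ gives $\Phi_Z(y^+)\le\Phi_Z(y)+w(\partial Z)$. There are at most $k-1$ later moves. ∎

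**Lemma 3.** *Let $f_1,\dots,f_k:\mathbb R^k\to[0,1]$ be measurable, and put*
$$F=\sum_\alpha f_\alpha(b),\qquad F'=\sum_\alpha f_\alpha(b-te_\alpha)\,\mathbb I[b_\alpha\ge t].$$
*If $0\le\xi\le\min\{F-F',\,1-F'\}$, then $\mathbb E\xi\le t/\sigma$.*

*Proof.* Let $p=\mathbb EF'$. By (5), $\mathbb EF=e^{t/\sigma}p$. Therefore
$$\mathbb E\xi\le\min\{(e^{t/\sigma}-1)p,\ 1-p\}\le1-e^{-t/\sigma}\le t/\sigma.$$
The middle step uses the first term when $p\le e^{-t/\sigma}$ and the second term otherwise. ∎

All functions used below are constant on the cells of a finite hyperplane arrangement in $b$, so they are measurable.

### A.2 Proof of Theorem 2

Define
$$f_\alpha(b)=\frac1n\max\Big\{|Z|-\frac{2c}t\,w(\partial Z)\ :\ Z\text{ has α-margin }0\text{ in }\theta[b]\Big\}.$$
This lies in $[0,1]$ and is nondecreasing in $b_\alpha$, so $F\ge F'$.

By Lemma 1, the classes of $x_b^*$ are candidates in these maxima. Their sizes sum to $n$ and their boundaries sum to $2\operatorname{cut}(x_b^*)$. Hence
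$$F\ge1-4c\,\beta(b)/t. \tag{8}$$

Let $y,y'$ attain the diameter $D(b)$, and let $Z$ attain $f_\alpha(b-te_\alpha)$. By (6), $Z$ has α-margin $t$ in $\theta[b]$. By Lemma 2, at least
$$|Z|-2c\,w(\partial Z)/t=nf_\alpha(b-te_\alpha)$$
nodes receive α under both $y$ and $y'$. These sets of nodes are disjoint for different α, so
$$F'\le1-D(b). \tag{9}$$

By (8), (9) and $F\ge F'$, Lemma 3 applies to $\xi=(D(b)-4c\beta(b)/t)_+$. This proves (1).

Minimizing $t/\sigma+4c\bar\beta/t$ over $t$ gives the first bound in (2). For the second, take $t=8c\beta_0/\varepsilon$. On the event in question $\xi\ge\varepsilon/2$, and Markov's inequality finishes the proof. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

**Lemma 4.** *Suppose $R\ge1$ and $Z\supseteq B_R(u)$ has α-margin $t\ge3W\ln(2|B_R(u)|)/R$. Then $y(u)=\alpha$ for every $y\in\mathcal S(\theta)$.*

*Proof.* Put $m_r=|B_r(u)\cap T_y|$. For $1\le r\le R$, let $P=B_r(u)$. Apply the margin condition to the labeling equal to $y$ on $P$ and to α elsewhere, and then use (7):
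$$t\,m_r\le\Phi_P(y)+w(P\cap T_y,Z\setminus P)\le3\,w(P\cap T_y,V\setminus P)\le3W(m_r-m_{r-1}).$$
The last step holds because only nodes at distance exactly $r$ have edges leaving $P$. Thus $m_{r-1}\le e^{-t/(3W)}m_r$, and
$$m_0\le e^{-tR/(3W)}|B_R(u)|\le1/2.$$
Since $m_0$ is an integer, it is zero. ∎

*Proof of Theorem 3.* Take $t=3W\ln(2|B_R(u)|)/R$. Let $f_\alpha(b)$ indicate that some superset of $B_R(u)$ has α-margin $0$ in $\theta[b]$. Again $F\ge F'$.

By (6) and Lemma 4, we always have $F'\le1$, and $F'=0$ if $u$ is ambiguous. By Lemma 1, $F\ge1$ if $x_b^*$ is constant on $B_R(u)$. So Lemma 3 applies to the indicator of the event in the theorem. ∎

*Proof of Corollary 4.* Fix $b$, and let $h(\lambda)$ be the optimal energy of $\theta_\lambda[b]$. This function is concave, nondecreasing and piecewise linear. Away from its breakpoints, the edge cost per node of the MAP solution is $\beta_\lambda(b)=\lambda h'(\lambda)/n$.

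The constant labeling with the largest offset shows that
$$h(\lambda)\le\sum_u\max_i\theta_u(i)-n\max_ib_i,\qquad\text{while}\qquad h(0)\ge\sum_u\min_i\theta_u(i)-n\max_ib_i.$$
Hence $\int_0^\infty\beta_\lambda(b)\,d\lambda/\lambda\le M$. Square the first bound in (2) with $c=2$, integrate, and exchange the integral with the expectation. ∎

The same two inequalities give $\beta(b)\le M$ for every $b$. We use this in Appendix B.

### A.4 General pairwise terms

Suppose $\theta_{uv}(i,j)\in[0,w_{uv}]$. Let $\Phi_Z(y)$ again be the excess energy of $y$ over the constant α on the subgraph induced by $Z$. Change the margin condition to
$$\Phi_Z(y)+w(\partial Z)\ge t|Z\cap T_y|.$$
Pasting changes the cost of the crossing edges by at most $w(\partial Z)$. So Lemma 1 still holds, and expansion minima still satisfy $\Phi_Z(y)\le w(\partial Z)$. This gives Lemma 2 for expansion minima with $c=2$. Equation (6) and Section A.2 are unchanged.

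## B Proofs for Section 6

We build a gadget whose MAP solution is constant except in a narrow window of offsets. Inside the window, a small core decides the label of a long path.

### B.1 Construction

A *core* consists of:

- a graph $K$ on a node set $C$, with total edge weight at most $1$;
- numbers $\rho_v>0$ that sum to $2$, with $\rho_v$ at least the weighted degree of $v$ in $K$;
- nonempty lists $\Lambda_v\subseteq\{3,\dots,k\}$.

Let κ be the least cut weight of a labeling of $K$ that respects the lists. Fix $\kappa_0\in[0,1]$ and $\eta\in(0,1]$. Call the core *cheap* if $\kappa\le\kappa_0$ and *expensive* if $\kappa\ge\kappa_0+\eta$. Put $a=2+\kappa_0+\eta/2\in[2,7/2]$.

A *gadget* has a copy of $K$ and two paths of ℓ nodes each, starting at nodes $p$ and $q$. Path edges have weight $4$. Each $v\in C$ is joined to both $p$ and $q$ with weight $2\rho_v$. The *base costs* are as follows:

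- $\theta_p(2)=\theta_q(1)=a$, and all other costs of labels $1$ and $2$ are zero;
- $\theta_v(i)=-3\rho_v$ for $v\in C$ and $i\in\Lambda_v$;
- all remaining costs are $100$.

The instance consists of $J$ disjoint gadgets. In gadget $j$, we add $6j/\ell$ to the cost of label $2$ at every node. Set
$$\sigma=\frac{6J}{\delta\ell},\qquad\beta_0=\frac{\delta\sigma}{J^2},\qquad\mu=\frac{\eta\min_v\rho_v}{64}.$$
Choose $\ell\ge|C|$ large enough that $\sigma\le\mu$ and $ke^{-\mu/\sigma}\le\eta\beta_0/1000$. For fixed $J,\delta,\eta,k$, a value polynomial in $1/\mu$ suffices. Note that $2J\ell\le n\le3J\ell$.

Let $\mathcal G$ be the event that every $b_i$ is at most μ. It fails with probability at most $\eta\beta_0/1000$.

Add $b_1$ to all node costs of $\theta[b]$, which changes no comparison between labelings. A node of gadget $j$ now pays its base cost plus a *surcharge*. The surcharge is $0$ for label $1$, is $s_j=6j/\ell+b_1-b_2$ for label $2$, and is $b_1-b_i$ for a label $i\ge3$.

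On $\mathcal G$, any two surcharges differ by at most $2\mu<\min_v\rho_v$. The total surcharge on a core has absolute value at most $2\mu|C|\le\eta/16$.

**Lemma 5.** *On $\mathcal G$, every MAP solution has the following properties in gadget $j$, where $s=s_j$.*

*(a) It cuts weight at most $9$.*

*(b) It is constant if $\ell|s|\ge3$.*

*(c) If $0<\ell s\le\eta/4$, the path of $q$ has label $2$ when the core is cheap and label $1$ when the core is expensive.*

*Proof.* Weighted degrees are at most $10$, so no label of base cost $100$ is used.

Suppose $p$ and $q$ have the same label. Together they pay base cost $a$. A core node with any other label pays at least $4\rho_v-3\rho_v=\rho_v$ in base cost and on its edges to $p$ and $q$. This exceeds any saving in surcharge, so the best choice gives the whole core the label of $p$.

Suppose $p$ and $q$ have different labels. Counting the same terms, a core node pays $2\rho_v$ with label $1$ or $2$, and pays $\rho_v$ with a label from its list. Switching to a list label adds at most $\rho_v$ inside $K$. So the least base energy of the core and its incident edges is $2+\kappa$.

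In either case, the base energy without the path edges is at least $2$. Cutting a path raises it to at least $6$. One of the constant labelings $1$ and $2$ minimizes the surcharge on the paths and has base energy $a\le7/2$. Hence no path is cut. The other edges have total weight at most $9$, which proves (a).

Up to $\pm\eta/16$, the best energies with uncut paths are:

| labels of $(p,q)$ | $(1,1)$ | $(2,2)$ | $(1,2)$ | $(2,1)$ |
|---|---|---|---|---|
| energy | $a$ | $a+2\ell s$ | $2+\kappa+\ell s$ | $2a+2+\kappa+\ell s$ |

The last option is never optimal. If $\ell|s|\ge3$, the smaller of the first two entries is at most $\ell s+1/2$, which proves (b).

In (c), the constant labeling $1$ has energy exactly $a$, and the constant labeling $2$ has more. The option $(1,2)$ has energy at most $a-\eta/4+\eta/16<a$ for a cheap core. It has energy at least $a+\eta/2-\eta/16>a$ for an expensive core. ∎

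The numbers $\ell s_j$ are spaced $6$ apart, so at most one gadget is nonconstant on $\mathcal G$. On this event,
$$\beta(b)\le\frac9{2J\ell}=\frac34\beta_0.$$
Off $\mathcal G$, we have $\beta(b)\le M\le107$. It follows that $\bar\beta\le\beta_0$ for every core.

Let $\mathcal E$ be the event that $\mathcal G$ holds and $0<\ell s_j\le\eta/4$ for some $j$. The second condition places $b_2-b_1$ in one of $J$ disjoint subintervals of $[0,\sigma]$, each of length $\eta/(4\ell)$. The density of $b_2-b_1$ is at least $1/(2e\sigma)$ there. Hence
$$\mathbb P[\mathcal E]\ge\frac{\eta\delta}{48e}-\frac{\eta\delta}{1000}\ge\frac{\eta\delta}{200}. \tag{10}$$

### B.2 Proof of Theorem 6

**Part (i).** Let the core be one node $v$ with $\rho_v=2$ and $\Lambda_v=\{3\}$. Take $\kappa_0=0$ and $\eta=1$. The core is cheap, $a=5/2$, and each gadget is a path with all weights equal to $4$.

On $\mathcal E$, take $x_b^*$ and relabel gadget $j$ with the constant $1$. By Lemma 5(c), this changes at least $\ell\ge n/(3J)$ nodes. We check that no expansion improves this gadget.

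- A nontrivial $2$-expansion either cuts an edge and has energy at least $4$, or is the constant $2$ and has energy above $a$.
- A nontrivial $3$-expansion either pays a base cost of $100$, or changes only $v$ and adds at least $8-6-2\mu>0$.

The other gadgets are labeled optimally, so this labeling is an expansion minimum. Together with (10), this proves (i).

**Part (ii).** We use the following consequence of the reduction from Max-Cut of Dahlhaus et al. (1994), which has a constant-size gadget per edge, and the gap hardness of Max-Cut (Håstad, 2001).

> There is a constant $\eta\in(0,1]$ for which the following problem is NP-hard. The input is a graph with positive integer weights written in unary, no isolated nodes and three terminals, together with a number $\kappa_0\in[0,1]$. Decide whether the lightest cut separating the three terminals has at most a $\kappa_0$ fraction, or at least a $\kappa_0+\eta$ fraction, of the total weight.

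Normalize the total weight to $1$, and let $\rho_v$ be the weighted degree. Give the terminals the lists $\{3\},\{4\},\{5\}$, and give all other nodes the list $\{3,4,5\}$. This defines a core that is cheap in the first case and expensive in the second. With $\delta=1$, the construction has polynomial size and satisfies $\bar\beta\le\sigma/J^2$.

Suppose an algorithm as in (ii) exists with $c_0=\eta/4000$. Sample $b$ conditioned on $\mathcal E$. By (10), rejection sampling does this in polynomial time, to any polynomial number of bits and with negligible statistical error. Run the algorithm, and answer "cheap" exactly when more than half of the path of $q$ in gadget $j$ has label $2$.

By Lemma 5(c), a wrong answer implies $d(y,x_b^*)\ge1/(6J)$. By Markov's inequality and (10), its probability conditioned on $\mathcal E$ is at most $6c_0\cdot200/\eta=0.3$. Hence NP ⊆ BPP. ∎

### B.3 Proof of Proposition 7

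Take one gadget from part (i), with no class offsets and with the fixed surcharge $1/(8\ell)$ on label $2$ only. Let $x$ label the path of $p$ with $1$, the node $v$ with $3$, and the path of $q$ with $2$.

Before noise is added, $x$ has energy $17/8$, the constant $1$ has energy $5/2$, and the constant $2$ has energy above $11/4$. Every other labeling with $r$ cut edges has energy at least $\max\{4,4r-6\}$.

Add the independent noise with $\sigma=\ell^{-2/3}$, and center it, which changes no comparison. Since $\ell\sigma^2\to0$, Kolmogorov's maximal inequality shows that, with probability $1-o(1)$, the noise of each label sums to at most $1/100$ in absolute value on every interval. A labeling with $r$ cut edges then changes energy by at most $(r+1)/100$.

So $x$ remains the unique best labeling, and the constant $1$ remains second best. Since $x$ uses two new labels, it is not an expansion of the constant $1$, which is therefore an expansion minimum. The two labelings are at distance $(\ell+1)/(2\ell+1)>1/2$, while $\operatorname{cut}(x)/n=8/(2\ell+1)=o(\sigma)$. ∎
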